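\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\dbV}{\mathbb{V}}
\newcommand{\dbB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CV}{\mathcal{C}_{\mathbb{V}}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Non-Symmetric Equilibrium Riccati Equations with Monotone Positive Weights: A Short Proof of Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop equilibria of forward-backward stochastic linear-quadratic control problems are described by a non-local, non-symmetric Riccati system. L\"u, Ma, and Wang proved that this system has a unique global solution with positive semi-definite first component, and they bounded the equilibrium value. Their assumptions are that the coefficients are deterministic and bounded, that the weights are continuous, positive semi-definite and nondecreasing in the initial time, and that the weights of the control and of the initial backward state are uniformly positive definite. We give a short proof under the same assumptions, with a slightly better constant. We show that the bound on the value survives when the feedback is multiplied by any function of time with values in $[0,1]$. The feedback can therefore be truncated, and one contraction on the whole time interval gives existence and uniqueness. The proof needs no stochastic calculus, no continuation of local solutions, and no smoothing of the data.
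\end{abstract}

\section{Introduction}\label{sec1}

Let $T>0$, let $W(\cdot)$ be a one-dimensional Brownian motion, and write $\mathbb{E}_t$ for the conditional expectation given its history up to time $t$. Starting from a state $x$ at time $t\in[0,T)$, an $\dbR^k$-valued control $u(\cdot)$ steers the forward-backward stochastic differential equation
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW(s),\\
dY=-(\wh AX+\wh Bu+\wh CY+\wh DZ)\,ds+Z\,dW(s),\\
X(t)=x,\quad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $X$ takes values in $\dbR^n$, and $Y$ and $Z$ take values in $\dbR^m$. The matrix $H\in\dbR^{m\times n}$ is constant, and the other coefficients are deterministic matrix functions of $s$ of the appropriate sizes. The cost, as evaluated at time $t$, is
\begin{align}
\mathcal{J}(t,x;u(\cdot))=\frac12\mathbb{E}_t\Big[&\int_t^T\!\big(\langle Q(t,s)X,X\rangle+\langle R(t,s)u,u\rangle+\langle M(t,s)Y,Y\rangle+\langle N(t,s)Z,Z\rangle\big)ds\nonumber\\
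&+\langle G_1(t)X(T),X(T)\rangle+\langle G_2(t)Y(t),Y(t)\rangle\Big].\label{cost}
\end{align}

This linear-quadratic (LQ) problem is in general time-inconsistent. One cause is the dependence of the weights on $t$. Another is the backward component of the state, as shown by Wang, Yong, and Zhou \cite{WYZ}. Following Strotz \cite{Strotz}, one therefore looks for equilibria in place of optimal controls; see Bj\"ork, Khapko, and Murgoci \cite{BKM} for a general framework. For forward LQ problems, Hu, Jin, and Zhou \cite{HJZ} studied open-loop equilibria, and Yong \cite{Yong} constructed closed-loop equilibria as limits of multi-person differential games. Ma and Wang \cite{MW} later solved the Riccati equation of the forward problem without such games. For \eqref{state}--\eqref{cost}, L\"u and Ma \cite{LM} characterized closed-loop equilibrium strategies by a Riccati system, which they solved in dimension one under additional conditions. L\"u, Ma, and Wang \cite{LMW} solved it in every dimension. Our purpose is to give a simpler proof of their theorem.

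We write $|\cdot|$ for the spectral norm, $\dbS^n$ for the symmetric $n\times n$ matrices, and $\dbS^n_+$ for the positive semi-definite ones. Let $\Delta^*=\{(t,s):0\le t\le s\le T\}$. The following assumptions are those of \cite{LMW}.

\medskip
\noindent{\bf (H1)} The coefficients $A,B,C,D,\wh A,\wh B,\wh C,\wh D$ are measurable and bounded on $[0,T]$. The weights are symmetric, $Q,R,M,N$ are continuous on $[0,T]^2$, and $G_1,G_2$ are continuous on $[0,T]$.

\medskip
\noindent{\bf (H2)} For some $\delta>0$ and all $(t,s)\in\Delta^*$,
\[
R(t,s)\ge\delta I,\qquad G_2(t)\ge\delta I,\qquad Q(t,s),\ M(t,s),\ N(t,s),\ G_1(t)\ge0 .
\]

\noindent{\bf (H3)} There are positive definite matrices $\wh Q,\wh R,\wh M,\wh N,\wh G_1,\wh G_2$ such that, whenever $0\le t\le\tau\le s\le T$,
\[
S(t,s)\le S(\tau,s)\le\wh S\quad(S=Q,R,M,N),\qquad G_i(t)\le G_i(\tau)\le\wh G_i\quad(i=1,2).
\]

Essentially bounded coefficients satisfy (H1) after a change on a null set, which does not affect the equations below. We omit the argument $s$ of the coefficients. For $p\in\dbS^n$, $q\in\dbR^{m\times n}$ and $\theta\in\dbR^{k\times n}$, put $A_\theta=A+B\theta$, $C_\theta=C+D\theta$, $\wh A_\theta=\wh A+\wh B\theta$, and
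\begin{align*}
f(t,s,q,\theta)&=Q(t,s)+\theta^\top R(t,s)\theta+q^\top M(t,s)q+C_\theta^\top q^\top N(t,s)qC_\theta,\\
F_1(t,s,p,q,\theta)&=pA_\theta+A_\theta^\top p+C_\theta^\top pC_\theta+f(t,s,q,\theta),\\
F_2(s,q,\theta)&=qA_\theta+\wh A_\theta+\wh Cq+\wh DqC_\theta,\\
K(s,p,q)&=R(s,s)+D^\top\big(p+q^\top N(s,s)q\big)D,\\
L(s,p,q)&=B^\top p+D^\top\big(p+q^\top N(s,s)q\big)C+\big(\wh B+qB+\wh DqD\big)^\top G_2(s)q .
\end{align*}
In this notation, the equilibrium Riccati equation (ERE) of \cite{LMW} is the system
\begin{equation}\label{ERE}
\begin{cases}
\partial_sP_1(t,s)+F_1\big(t,s,P_1(t,s),P_2(s),\Theta(s)\big)=0,&0\le t\le s\le T,\\
\dot P_2(s)+F_2\big(s,P_2(s),\Theta(s)\big)=0,&0\le s\le T,\\
P_1(t,T)=G_1(t),\quad P_2(T)=H,&0\le t\le T,
\end{cases}
\end{equation}
closed by the feedback relation
\begin{equation}\label{Theta}
\Theta(s)=-(K^{-1}L)\big(s,P_1(s,s),P_2(s)\big).
\end{equation}
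Since the coefficients are only measurable, \eqref{ERE} has its usual meaning: for each $t$, the functions $P_1(t,\cdot)$ and $P_2$ are absolutely continuous and satisfy the equations for a.e.\ $s$. The ERE is non-local because \eqref{Theta} involves the diagonal $P_1(s,s)$. It is non-symmetric because $P_2$ need not even be square. Its solution yields the closed-loop equilibrium strategy $u=\Theta X$; see \cite{LM} and \cite[Proposition 1.1]{LMW}. We shall not use this interpretation.

The proof in \cite{LMW} follows the plan of \cite{MW}, and it is the only one we know of in this generality. It rewrites the ERE as an integral system involving a stochastic flow. Under extra regularity assumptions, it bounds the value matrix
\begin{equation}\label{V}
\dbV(t)=P_1(t,t)+P_2(t)^\top G_2(t)P_2(t)
\end{equation}
by differentiating it. It then constructs a local solution and continues it to $[0,T]$. Finally, it removes the extra regularity by a monotone mollification and a stability estimate. We replace this scheme by three observations.
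\begin{itemize}
\item[(i)] For any given bounded $\Theta$, the solution $P_1(t,s)$ of \eqref{ERE} is nondecreasing in $t$. This gives an integral inequality for $\dbV$ without differentiation in $t$, so nothing has to be smoothed.
\item[(ii)] The integrand in that inequality is a convex quadratic function of the feedback, minimized at $-K^{-1}L$. On the whole segment from $0$ to $-K^{-1}L$ it is at most its value at $0$. The bound on $\dbV$ therefore holds for damped feedbacks as well.
\item[(iii)] Radial truncation is such a damping. The truncated equation is a contraction on all of $[0,T]$, and by (ii) it has the same solutions as the ERE.
\end{itemize}

To state the result, let $\hG=\max\{|\wh G_1|,|\wh G_2|\}$ and
\begin{align*}
\alpha(s)&=|\wh Q|+\hG^2|\wh A(s)|^2,\qquad\beta(s)=2|A(s)|+|C(s)|^2,\\
\gamma(s)&=1+|\wh M|+|\wh N||C(s)|^2+2\hG|\wh C(s)|+2\hG|C(s)||\wh D(s)| .
\end{align*}

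\begin{theorem}\label{main}
Under {\rm(H1)--(H3)}, the ERE \eqref{ERE}--\eqref{Theta} has exactly one solution $(P_1,P_2)$ in $C(\Delta^*;\dbS^n_+)\times C([0,T];\dbR^{m\times n})$. It satisfies
\[
\sup_{t\in[0,T]}\big|P_1(t,t)+P_2(t)^\top G_2(t)P_2(t)\big|\le\CV,
\]
where
\begin{equation}\label{CV}
\CV=\Big[\hG+\hG|H|^2+\int_0^T\alpha(s)\,ds\Big]\exp\int_0^T\Big(\beta(s)+\frac1\delta\gamma(s)\Big)ds .
\end{equation}
\end{theorem}

\begin{remark}
The constant $\CV^*$ of \cite[Theorem 1.1]{LMW} is \eqref{CV} with $n/\delta$ in place of $1/\delta$. Thus $\CV\le\CV^*$, and Theorem \ref{main} contains that theorem in full. The only results we take for granted are the basic theory of linear ordinary differential equations, Gronwall's inequality, dominated convergence, and the contraction principle.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The choice of $\dbV$, the completion of the square for the undamped feedback, and the ensuing Gronwall estimate are due to L\"u, Ma, and Wang \cite{LMW}. Taking $\Theta$ as the unknown of a fixed point problem is also from \cite{MW,LMW}. Observation (i) is in the spirit of Yong's comparison of successive players under a monotonicity condition \cite{Yong}. Combining a radial retraction with bounds for solutions of $x=\lambda\Gamma(x)$, $0\le\lambda\le1$, is the classical device behind Schaefer's form of the Leray--Schauder theorem \cite{Schaefer}. Chen, Lou, and Wang \cite{CLW} recently applied the Leray--Schauder theorem to a delayed Riccati equation. The weighted norm in Section \ref{sec4} is Bielecki's \cite{Bielecki}. What we add is that the bound of \cite{LMW} holds directly for non-smooth data and for a time-dependent factor $\lambda(s)$. This lets us truncate at each time separately, which preserves the Volterra structure needed for a global contraction.
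\end{remark}

Section \ref{sec2} treats \eqref{ERE} for a given feedback. Section \ref{sec3} contains the a priori estimate, and Section \ref{sec4} proves Theorem \ref{main}.

\section{Preliminary results}\label{sec2}

\subsection{A lemma on Lyapunov equations}

The next fact is classical (see \cite[Chapter 6, Lemma 7.3]{YZ}). We include a deterministic proof.

\begin{lemma}\label{lyap}
Let $a,b\in L^\infty(t,T;\dbR^{n\times n})$, $h\in L^\infty(t,T;\dbS^n_+)$ and $g\in\dbS^n_+$. Then the solution of
\[
\dot P+Pa+a^\top P+b^\top Pb+h=0\quad\text{on }[t,T],\qquad P(T)=g,
\]
takes values in $\dbS^n_+$.
\end{lemma}

\begin{proof}
Let $\dot\phi=a\phi$ with $\phi(T)=I$, and put $\tilde b=\phi^{-1}b\phi$. Then $\tilde P=\phi^\top P\phi$ solves the linear equation
\[
\tilde P(s)=g+\int_s^T\big(\tilde b^\top\tilde P\tilde b+\phi^\top h\phi\big)dr .
\]
The Picard iterates of this equation, started from $0$, are positive semi-definite and converge to $\tilde P$. Since $\phi$ is invertible, $P\ge0$.
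\end{proof}

\subsection{The system with a given feedback}

From now on, $L^\infty$ stands for $L^\infty(0,T;\dbR^{k\times n})$.

\begin{lemma}\label{frozen}
Assume {\rm(H1)--(H3)}. For each $\Theta\in L^\infty$, system \eqref{ERE} has a unique solution $(P_1^\Theta,P_2^\Theta)\in C(\Delta^*;\dbS^n)\times C([0,T];\dbR^{m\times n})$, and
\begin{equation}\label{mono}
0\le P_1^\Theta(t,s)\le P_1^\Theta(\tau,s),\qquad0\le t\le\tau\le s\le T .
\end{equation}
The formula
\[
\Gamma[\Theta](s)=-(K^{-1}L)\big(s,P_1^\Theta(s,s),P_2^\Theta(s)\big)
\]
defines a map $\Gamma:L^\infty\to L^\infty$. For each $\rho>0$ there is $c_\rho>0$ such that, if $\|\Theta\|_\infty,\|\Theta'\|_\infty\le\rho$, then
\begin{equation}\label{volt}
\big|\Gamma[\Theta](t)-\Gamma[\Theta'](t)\big|\le c_\rho\int_t^T|\Theta(s)-\Theta'(s)|\,ds,\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
With $\Theta$ given, the equation for $P_2$ is linear. Once it is solved, the equation for $P_1(t,\cdot)$ is a linear Lyapunov equation with source $f(t,s,P_2^\Theta(s),\Theta(s))$ and terminal value $G_1(t)$. This gives existence and uniqueness. The parameter $t$ enters only through these two data, which are bounded and continuous in $t$. Hence $P_1^\Theta$ is jointly continuous, by the variation of constants formula.

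By (H2) and (H3), both data are positive semi-definite and nondecreasing in $t\in[0,s]$. Lemma \ref{lyap}, applied to $P_1^\Theta(t,\cdot)$ on $[t,T]$ and to $P_1^\Theta(\tau,\cdot)-P_1^\Theta(t,\cdot)$ on $[\tau,T]$, gives \eqref{mono}. By (H2),
\begin{equation}\label{K}
K(s,p,q)\ge\delta I\quad\text{whenever }p\ge0,
\end{equation}
so $\Gamma[\Theta]$ is well defined, measurable and bounded.

Now let $\|\Theta\|_\infty,\|\Theta'\|_\infty\le\rho$. Gronwall's inequality, applied first to $P_2$ and then to $P_1$, bounds both solutions in terms of $\rho$ and the data. The maps $F_1,F_2,K,L$ are polynomials in $(p,q,\theta)$ with bounded coefficients, so they are Lipschitz on bounded sets, uniformly in the time variables. Thus, for fixed $t$, the function
\[
d(s)=|P_1^\Theta(t,s)-P_1^{\Theta'}(t,s)|+|P_2^\Theta(s)-P_2^{\Theta'}(s)|,\qquad s\in[t,T],
\]
satisfies $d(s)\le c\int_s^T\big(d(r)+|\Theta(r)-\Theta'(r)|\big)dr$, where $c$ depends only on $\rho$ and the data. Gronwall's inequality gives $d(t)\le ce^{cT}\int_t^T|\Theta-\Theta'|\,dr$. By \eqref{K}, the map $K^{-1}L$ is Lipschitz on bounded subsets of $\dbS^n_+\times\dbR^{m\times n}$, uniformly in time, and \eqref{volt} follows.
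\end{proof}

\section{A priori estimates for the ERE with a damped feedback}\label{sec3}

\begin{proposition}\label{apriori}
Assume {\rm(H1)--(H3)}. Let $\Theta\in L^\infty$ satisfy
\begin{equation}\label{damp}
\Theta(s)=\lambda(s)\,\Gamma[\Theta](s)\quad\text{for a.e. }s\in[0,T]
\end{equation}
for some function $\lambda:[0,T]\to[0,1]$. Write $(P_1,P_2)=(P_1^\Theta,P_2^\Theta)$ and define $\dbV$ by \eqref{V}. Then
\begin{equation}\label{bound}
\max\big\{|P_1(t,t)|,\ \delta|P_2(t)|^2\big\}\le|\dbV(t)|\le\CV,\qquad t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
The first inequality holds because $0\le P_1(t,t)\le\dbV(t)$ and $0\le\delta P_2(t)^\top P_2(t)\le\dbV(t)$. We prove the second in three steps.

\smallskip
{\bf Step 1.} For $(t,s)\in\Delta^*$ and $\theta\in\dbR^{k\times n}$, put
\begin{align*}
U(t,s)&=P_1(t,s)+P_2(s)^\top G_2(t)P_2(s),\\
\cH(t,s,\theta)&=F_1+P_2(s)^\top G_2(t)F_2+F_2^\top G_2(t)P_2(s),
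\end{align*}
where $F_1=F_1(t,s,P_1(t,s),P_2(s),\theta)$ and $F_2=F_2(s,P_2(s),\theta)$. Then $U(t,t)=\dbV(t)$, and \eqref{ERE} gives $\partial_sU(t,s)=-\cH(t,s,\Theta(s))$. For $t\le\tau$, we have $U(t,\tau)\le\dbV(\tau)$ by \eqref{mono} and (H3). Therefore
\[
\dbV(t)=U(t,\tau)+\int_t^\tau\cH(t,s,\Theta(s))\,ds\le\dbV(\tau)+\int_t^\tau\cH(t,s,\Theta(s))\,ds .
\]
Divide $[t,T]$ into $j$ equal intervals, apply this inequality on each of them, and add. If $\sigma_j(s)$ denotes the left endpoint of the interval containing $s$, we obtain
\[
\dbV(t)\le\dbV(T)+\int_t^T\cH(\sigma_j(s),s,\Theta(s))\,ds .
\]
The integrands are uniformly bounded, and $\cH$ is continuous in its first argument. Letting $j\to\infty$ gives, by dominated convergence,
\begin{equation}\label{diag}
\dbV(t)\le\dbV(T)+\int_t^T\cH(s,s,\Theta(s))\,ds .
\end{equation}

\smallskip
{\bf Step 2.} From now on, all omitted time arguments equal $s$, and $K,L$ are evaluated at $(s,P_1(s,s),P_2(s))$. Set
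\[
L_1=B^\top P_1+D^\top(P_1+P_2^\top NP_2)C,\qquad L_2=\wh B+P_2B+\wh DP_2D,
\]
so that $L=L_1+L_2^\top G_2P_2$. Expanding in $\theta$, we have
\[
F_1=F_1|_{\theta=0}+\theta^\top L_1+L_1^\top\theta+\theta^\top K\theta,\qquad F_2=F_2|_{\theta=0}+L_2\theta .
\]
Hence $\cH(s,s,\theta)=\cH(s,s,0)+\theta^\top L+L^\top\theta+\theta^\top K\theta$. By \eqref{damp}, $\Theta=-\lambda K^{-1}L$, so for a.e.\ $s$,
\begin{equation}\label{square}
\cH(s,s,\Theta(s))=\cH(s,s,0)-\lambda(2-\lambda)L^\top K^{-1}L\le\cH(s,s,0).
\end{equation}

\smallskip
{\bf Step 3.} With $E=\wh A+\wh CP_2+\wh DP_2C$, we have
\[
\cH(s,s,0)=\dbV A+A^\top\dbV+C^\top P_1C+Q+P_2^\top MP_2+C^\top P_2^\top NP_2C+P_2^\top G_2E+E^\top G_2P_2 .
\]
We use (H2)--(H3), the first inequality in \eqref{bound}, and $2\hG|\wh A||P_2|\le\hG^2|\wh A|^2+|P_2|^2$ to get
\[
|\cH(s,s,0)|\le\alpha+\beta|\dbV|+\gamma|P_2|^2\le\alpha+(\beta+\gamma/\delta)|\dbV| .
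\]
By \eqref{diag} and \eqref{square}, $0\le\dbV(t)\le\dbV(T)+\int_t^T\cH(s,s,0)\,ds$. Since $\dbV(T)=G_1(T)+H^\top G_2(T)H$, taking norms yields
\[
|\dbV(t)|\le\hG+\hG|H|^2+\int_t^T\big[\alpha+(\beta+\gamma/\delta)|\dbV|\big]ds .
\]
Gronwall's inequality now gives $|\dbV(t)|\le\CV$.
\end{proof}

\section{Well-posedness of the ERE}\label{sec4}

\begin{proof}[Proof of Theorem \ref{main}]
If $(P_1,P_2)$ solves the ERE in the stated class, then its feedback \eqref{Theta} is bounded by \eqref{K}. Lemma \ref{frozen} then gives $(P_1,P_2)=(P_1^\Theta,P_2^\Theta)$, so $\Theta=\Gamma[\Theta]$. Conversely, each fixed point $\Theta\in L^\infty$ of $\Gamma$ gives the solution $(P_1^\Theta,P_2^\Theta)$ in that class. This solution satisfies the asserted bound, by Proposition \ref{apriori} with $\lambda\equiv1$. It remains to show that $\Gamma$ has exactly one fixed point in $L^\infty$.

Define
\[
\rho=1+\frac1\delta\sup\big\{|L(s,p,q)|:\ s\in[0,T],\ |p|\le\CV,\ \delta|q|^2\le\CV\big\}<\infty,
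\]
and set
\[
\pi(\theta)=\frac{\rho\,\theta}{\max\{\rho,|\theta|\}},\qquad\Gamma_\rho[\Theta](s)=\pi\big(\Gamma[\Theta](s)\big).
\]

\smallskip
{\bf Step 1.} \emph{The maps $\Gamma$ and $\Gamma_\rho$ have the same fixed points in $L^\infty$.} A fixed point $\Theta$ of either map satisfies \eqref{damp}, with $\lambda\equiv1$ or with $\lambda(s)=\rho/\max\{\rho,|\Gamma[\Theta](s)|\}$. Proposition \ref{apriori} and \eqref{K} then give $|\Gamma[\Theta](s)|\le\rho$ for all $s$. Hence $\Gamma_\rho[\Theta]=\Gamma[\Theta]$, and $\Theta$ is a fixed point of both maps.

\smallskip
{\bf Step 2.} \emph{The map $\Gamma_\rho$ has exactly one fixed point in $L^\infty$.} Its range lies in the ball $\dbB=\{\Theta\in L^\infty:\|\Theta\|_\infty\le\rho\}$, so it suffices to work in $\dbB$. The map $\pi$ is $2$-Lipschitz. Indeed, with $\mu=\max\{\rho,|\theta|\}$ and $\mu'=\max\{\rho,|\theta'|\}$,
\[
|\pi(\theta)-\pi(\theta')|=\frac\rho\mu\Big|\theta-\theta'+(\mu'-\mu)\frac{\theta'}{\mu'}\Big|\le|\theta-\theta'|+|\mu'-\mu|\le2|\theta-\theta'| .
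\]
The ball $\dbB$ is complete for the equivalent norm $\|\Theta\|_*=\esssup_{s\in[0,T]}e^{-4c_\rho(T-s)}|\Theta(s)|$. For $\Theta,\Theta'\in\dbB$, estimate \eqref{volt} gives
\[
\big|\Gamma_\rho[\Theta](t)-\Gamma_\rho[\Theta'](t)\big|\le2c_\rho\|\Theta-\Theta'\|_*\int_t^Te^{4c_\rho(T-s)}ds\le\frac12e^{4c_\rho(T-t)}\|\Theta-\Theta'\|_* .
\]
Thus $\Gamma_\rho$ is a contraction of $(\dbB,\|\cdot\|_*)$ and has a unique fixed point. By Step 1, so does $\Gamma$.
\end{proof}

\begin{remark}
The proof is constructive on the whole interval and uses the original data. Under (H1)--(H3), let $\Theta_0=0$ and $\Theta_{j+1}=\Gamma_\rho[\Theta_j]$, and let $\Theta$ be the feedback of the solution. Induction with \eqref{volt} and the Lipschitz bound for $\pi$ gives
\[
|\Theta_j(t)-\Theta(t)|\le\rho\,\frac{\big(2c_\rho(T-t)\big)^j}{j!},\qquad t\in[0,T].
\]
\end{remark}

\end{document}
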